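# Marginal slices detect joint relevance: Optimal model-free screening for log-concave regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for model-free variable screening usually assume that every important variable has a large screening utility. We prove this property for a large nonparametric class. The covariates have a Gaussian copula, and the conditional probabilities of the response slices are log-concave in the normal scores. The class includes convex regression with unknown monotone transformations and classification by an arbitrary convex set. Our main tool is a new inequality: if conditioning a Gaussian vector on such a slice barely changes its mean and variance along a subspace, then the slice probability is nearly constant along that subspace in $L^1$. The exponent is sharp, and the dimension enters only through a logarithm. For independent covariates, it follows that a marginal Kolmogorov filter retains every variable of joint importance $\iota$ from about $\iota^{-4}\log p$ observations. No procedure can improve this rate beyond logarithmic factors. For dependent covariates, we give an iterated rank-based filter that needs no marginal or stepwise signal condition. It attains the same rate under compound symmetry and autoregression, and a polynomial rate in general.

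## 1. Introduction

Let $Y$ be a response and $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$ a vector of covariates. Write $\mathbf D$ for the set of indices $j$ such that the conditional law of $Y$ given $\mathbf X$ depends on $X_j$. A screening method tries to produce a short list containing $\mathbf D$ [Fan and Lv (2008)]. Model-free methods do so without fitting a regression function [Li, Zhong and Zhu (2012), Cheng, Li and Ke (2026)]. The fused Kolmogorov filter of Mai and Zou (2015), for example, slices the response and compares the distribution of each covariate across the slices.

The set $\mathbf D$ is defined jointly, whereas a screening utility is marginal. Mai and Zou connect the two by assumption, through their condition (C1), and verify that assumption in examples of the transformed normal linear model. They also ask for an iterative model-free procedure. The stepwise methods of Jiang and Liu (2014), Yu, Dong and Zhu (2016), Azadkia and Chatterjee (2021) and Chatterjee, Niu and Bhattacharya (2026) rest on a similar assumption: their utility must detect some new variable whenever the current set is insufficient.

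We ask when joint relevance forces a detectable signal. Some restriction is needed, since the product of the signs of several independent normal variables is independent of each factor. For convex regression, Xu, Chen and Lafferty (2016) give conditions under which an additive approximation loses no relevant variable. That property is qualitative, and their finite-sample theory assumes a lower bound on the additive signal. Convexity of the regression function is also lost when the response is transformed.

Slicing suggests an invariant condition, namely that each slice has a log-concave conditional probability. Under this condition we prove four results.

1. The joint influence of any subspace is bounded by the changes in mean and variance along that subspace (Theorem 1).
2. For independent covariates, the Kolmogorov utility is at least the square of the joint importance, up to logarithms. The order of the interactions does not matter (Corollary 1 and Theorem 2).
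3. For dependent covariates, an iterated filter achieves sure screening, and exact selection when all active variables are important (Theorem 3).
4. The sample size $\iota^{-4}\log p$ is necessary, even for joint procedures with unlimited computation (Theorem 4).

Theorem 1 is closest to work in Gaussian convex geometry. Conditioning on a convex set cannot increase a directional variance [Brascamp and Lieb (1976)]. Vempala (2010) uses the strict decrease in relevant directions to learn convex concepts by principal components. De, Nadimpalli and Servedio (2022) develop this decrease into a notion of influence for symmetric convex sets. De Philippis and Figalli (2017) and Courtade and Fathi (2020) show that near equality forces approximate product structure in Wasserstein distance.

Screening requires total variation distance, because that is what controls conditional probabilities. A convex set in $\mathbb R^s$ can have Gaussian surface area of order $s^{1/4}$ [Ball (1993), Nazarov (2003)], so a direct conversion between the two distances costs a power of $s$. To our knowledge, Theorem 1 is the first total variation bound with the sharp exponent and only logarithmic dependence on $s$.

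Section 2 describes the methods, Section 3 states the theory, and Section 4 discusses its limits. Proofs are in the Appendix.

## 2. Method

### 2.1. Motivation

Suppose that $\mathbf Z=(T_1(X_1),\dots,T_p(X_p))^{\mathrm T}$ is centered normal for some unknown increasing functions $T_j$. Fix a family $\mathcal B$ of intervals, called slices. For an ordered response, the default is all half-lines $(-\infty,y]$. For a categorical response, it is the classes. Put
$$
q_B(z)=\Pr(Y\in B\mid \mathbf Z=z),\qquad \alpha_B=\Pr(Y\in B).
$$
Given a minimum slice probability $\alpha\in(0,1]$, define the *joint importance* of $X_j$ by
$$
\iota_j=\sup_{B\in\mathcal B:\ \alpha_B\ge\alpha}E\bigl|q_B(\mathbf Z)-E\{q_B(\mathbf Z)\mid \mathbf Z_{-j}\}\bigr|.
$$
This measures how much a conditional probability changes when $X_j$ is withheld and all other covariates are kept. Our target is $\mathbf D_\iota=\{j:\iota_j>\iota\}$, which is a subset of $\mathbf D$.

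We use two utilities. The first is
$$
K_j=\sup_{x,y}\bigl|\Pr(X_j\le x,Y\le y)-\Pr(X_j\le x)\Pr(Y\le y)\bigr|.
$$
It fuses the weighted Kolmogorov distances of all two-slice schemes and goes back to Blum, Kiefer and Rosenblatt (1961). The second is defined for a linear combination $W$ of the coordinates of $\mathbf Z$:
$$
Q_B(W)=EW^2-\operatorname{Var}(W\mid Y\in B)+\{E(W\mid Y\in B)\}^2.
$$
It combines the sliced mean of Li (1991) and the sliced variance of Cook and Weisberg (1991). If $q_B$ is log-concave, the Brascamp–Lieb inequality gives $\operatorname{Var}(W\mid Y\in B)\le EW^2$. Consequently,
$$
Q_B^{1/2}\text{ is a seminorm},\qquad Q_B(W)\le(1+1/\alpha_B)EW^2. \tag{1}
$$

The slab $q_B(z)=1\{|z_1+\varepsilon z_2|\le1\}$, with independent standard normal coordinates, shows what can be hoped for. Here $\iota_2$ has order $\varepsilon$, while $Q_B(Z_2)$ has order $\varepsilon^2$. The first-order effects on the two faces cancel. We will show that cancellation among any number of faces, in any dimension, is worse by at most logarithmic factors.

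### 2.2. The filters

Let $(\mathbf X^i,Y^i)$, $i\le n$, be a random sample. The **marginal filter** ranks the covariates by the empirical version $\hat K_j$ of $K_j$.

The **iterated filter** has two tuning parameters, $R\ge1$ and $\tau>0$. Replace $X_j^i$ by $\hat Z_j^i$, the expected standard normal order statistic corresponding to its rank. For $k\notin S$, let $\hat c$ minimize $\sum_i(c^{\mathrm T}\hat{\mathbf Z}^i)^2$ subject to
$$
c_k=1,\qquad \operatorname{supp}(c)\subset S\cup\{k\},\qquad \|c\|_1\le R.
$$
Evaluate the empirical version of $Q_B$ on the residuals $\hat c^{\mathrm T}\hat{\mathbf Z}^i$. Let $\hat Q(k\mid S)$ be its maximum over the slices containing at least $\alpha n/2$ observations.

1. Start with $S=\varnothing$. While $\max_{k\notin S}\hat Q(k\mid S)\ge\tau$, add a maximizer to $S$. The final set is the screening set $\hat{\mathbf S}$.
2. For variable selection, return $\hat{\mathbf D}=\{j\in\hat{\mathbf S}:\hat Q(j\mid\hat{\mathbf S}\setminus\{j\})\ge\tau\}$.

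With the default slices, both filters are invariant under increasing transformations of all variables. Neither fits a model for $Y$. The cost of each forward step is linear in $p$.

## 3. Theory

### 3.1. Main theorems

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We write $\gamma$ for standard Gaussian measure and $\|\cdot\|_1$ for the $L^1(\gamma)$ norm of a function. For a subspace $\mathcal V$, let $P_{\mathcal V}$ be the orthogonal projection, and let $A_{\mathcal V}q$ be obtained from $q$ by integrating out the $\mathcal V$ component against $\gamma$.

**Theorem 1.** *Let $q:\mathbb R^N\to[0,1]$ be log-concave with $a=\int q\,d\gamma>0$. Suppose that $q$ depends only on the projection onto a subspace of dimension at most $s$, where $s\ge1$. Let $b$ and $I-\Delta$ be the mean and covariance of the probability measure $q\gamma/a$. If a subspace $\mathcal V$ and a number $0<\varepsilon\le1/2$ satisfy*
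$$
|P_{\mathcal V}b|^2+\operatorname{tr}(P_{\mathcal V}\Delta)\le\varepsilon^2,
$$
*then*
$$
\|q-A_{\mathcal V}q\|_1\le C\varepsilon\log^{3/2}(s/\varepsilon).
$$

The theorem requires no smoothness and no lower bound on $a$. The slab in Section 2.1 shows that the power of $\varepsilon$ is optimal.

**Regularity conditions.**

- **(A1)** $\mathbf Z\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with smallest eigenvalue at least $\lambda>0$. Also, $|\mathbf D|\le s$.
- **(A2)** The function $q_B$ is log-concave for every $B\in\mathcal B$.

Fix $0<\iota<1/2$ and put $\ell=\log(es/\iota)$. Write $W_{k|S}=Z_k-E(Z_k\mid\mathbf Z_S)$.

**Corollary 1.** *Assume* (A1) *and* (A2). *There is an absolute constant $c_0\in(0,1]$ such that each $j\in\mathbf D_\iota$ has a slice $B$ with $\alpha_B\ge\alpha$ and the following properties.*

(a) *For every $U\supset\mathbf D$, the residual $W=W_{j|U\setminus\{j\}}$ satisfies $Q_B(W)\ge c_0\iota^2\ell^{-3}EW^2$.*

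(b) *If $\Sigma=I$, then*
$$
\sup_x|\Pr(X_j\le x\mid Y\in B)-\Pr(X_j\le x)|\ge c\iota^2\ell^{-4},
$$
*and hence $K_j\ge c\alpha\iota^2\ell^{-4}$.*

**Theorem 2.** *Assume* (A1) *and* (A2) *with $\Sigma=I$. If*
$$
n\ge C\alpha^{-2}\iota^{-4}\ell^8\log(np),
$$
*then, with probability at least $1-1/n$, the marginal filter ranks every variable in $\mathbf D_\iota$ above every variable outside $\mathbf D$. In particular, its top $s$ variables contain $\mathbf D_\iota$.*

For dependent covariates, let $c^{k|S}$ be the coefficient vector of $W_{k|S}$, and set
$$
R_0=\max_{j\in\mathbf D,\ U\supset\mathbf D}\frac{\|(c^{j|U\setminus\{j\}})_{\mathbf D}\|_1}{\operatorname{sd}(W_{j|U\setminus\{j\}})}.
$$

**Theorem 3.** *Assume* (A1) *and* (A2). *Let $0<\tau\le c_0\iota^2/(2R_0^2\ell^3)$ and $d=\lceil5000/(\alpha\tau)^2\rceil$. Suppose that $\|c^{k|S}\|_1\le R$ whenever $|S|\le d$ and $k\notin S$, and that*
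$$
n\ge CR^4\alpha^{-4}\tau^{-2}\log(np).
$$
*Then the following hold with probability at least $1-1/n$.*

(1) *$\mathbf D_\iota\subset\hat{\mathbf S}$ and $|\hat{\mathbf S}|<d$.*

(2) *If $\mathbf D_\iota=\mathbf D$, then $\hat{\mathbf D}=\mathbf D$.*

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Suppose that $n\ge1/c$, $400\log^2n\le s\le p/2$, $1\le d\le cp$, $\alpha\le c$, $\iota\le c$, and*
$$
n\le c\,\iota^{-4}\log(p/d).
$$
*For every procedure returning a set $\hat{\mathbf S}$ of at most $d$ variables, some binary response model satisfying* (A1) *and* (A2) *has $\Pr(\mathbf D_\iota\subset\hat{\mathbf S})\le1/2$. The model can be taken with $\mathbf X\sim N(0,I)$ and $\mathcal B=\{(-\infty,0]\}$.*

**Remark 1.** Corollary 1(b) also applies to the statistic $K_j^{\mathbf G}$ of Mai and Zou (2015) when $B$ is a union of slices of $\mathbf G$. Both distribution functions in (b) are then mixtures of the within-slice distribution functions, so $K_j^{\mathbf G}\ge c\iota^2\ell^{-4}$.

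**Remark 2.** Theorem 1 controls the deletion of many variables at once. If $\Sigma=I$ and $\sum_{j\notin S}Q_B(Z_j)\le\varepsilon^2\le1/4$, then
$$
E\bigl|\Pr(Y\in B\mid\mathbf X)-\Pr(Y\in B\mid\mathbf X_S)\bigr|\le C\varepsilon\log^{3/2}(s/\varepsilon).
$$
Thus the marginal utilities of the discarded variables bound the entire joint loss. Taking $\mathcal V$ to be spanned by the trailing eigenvectors of $bb^{\mathrm T}+\Delta$ gives the analogous guarantee for sufficient dimension reduction.

### 3.2. Comments on the regularity conditions

Condition (A2) holds in each of the following models.

- $T_y(Y)=f(\mathbf Z)+e$, where $T_y$ is increasing, $f$ is convex, and the independent error has a log-concave distribution function. Linear $f$ with normal error is the transformation model of Mai and Zou.
- $Y=f(\mathbf Z,\xi)$, where $f$ is jointly quasi-convex and $\xi$ is an independent log-concave vector. This follows from Prékopa's theorem and includes noiseless classification by any convex set.
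- Poisson regression with a convex log-mean. This holds because the logarithm of a gamma variable has a log-concave density.
- Multinomial logit and probit models in $\mathbf Z$, with the classes as slices.

The design constants in Theorem 3 are bounded as follows.

**Lemma 1.** *Assume* (A1).

(1) *One always has $R_0^2\le s/\lambda$, and $R=\{(d+1)/\lambda\}^{1/2}$ is admissible.*

(2) *If $\Sigma^{-1}$ is diagonally dominant, then $R_0^2\le4/\lambda$, and $R=2$ is admissible. This covers compound symmetry with $0\le\rho<1$ and autoregression $\Sigma_{jk}=\rho^{|j-k|}$ with $|\rho|<1$.*

**Remark 3.** By part (1), a sample size of $\operatorname{poly}(s,1/\lambda,1/\alpha,1/\iota)\log(np)$ suffices for every correlation matrix. In case (2), take $R=2$ and $\tau=C\alpha^{-2}\{\log(np)/n\}^{1/2}$, which requires no knowledge of $s$, $\lambda$ or $\iota$. Theorem 3 then applies when
$$
n\ge C\lambda^{-2}\alpha^{-4}\iota^{-4}\ell^6\log(np).
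$$
For fixed $\lambda$ and $\alpha$, this matches Theorem 4 up to logarithmic factors. The top eigenvalue of $\Sigma$ may have order $p$, and an important variable may be marginally independent of $Y$.

## 4. Discussion

For log-concave slice models, the signal condition of model-free screening follows from joint importance. With independent covariates, a marginal method is minimax optimal up to logarithms. With dependent covariates, it suffices to iterate on covariate residuals, so the multivariate regression function never has to be estimated.

We do not know whether the dependence on $s$ in Theorem 1 can be removed entirely. We do not claim that the powers of $\alpha$ and $\lambda$, or the polynomial rate for general $\Sigma$, are optimal. The proofs use the Gaussian copula, and the paper contains no numerical study.

## Appendix: Technical proofs

We use the following standard facts.

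- Integrating or maximizing a log-concave function over some of its arguments preserves log-concavity. A Gaussian law $P$ satisfies $P((1-\kappa)A+\kappa G)\ge P(A)^{1-\kappa}P(G)^\kappa$ [Prékopa (1973)].
- If $d\nu/d\gamma$ is log-concave, the Brenier map from $\gamma$ to $\nu$ is 1-Lipschitz [Caffarelli (2000)].
- The order statistics of $n\ge2$ independent standard normal variables have variances summing to at most $C\log n$ [Bobkov and Ledoux (2019)].

Theorem 1 rests on three lemmas. The first shows that a log-concave function is rarely thin in any direction near a random point. The direction may depend on the point.

**Lemma 2.** *Let $f:\mathbb R^N\to(0,1]$ be smooth and log-concave, and let $\phi$ be the standard normal density. Define*
$$
M(w)=\int f(z)\phi(z-w)\,dz,\qquad
\rho(w)=\frac1{M(w)}\sup_{|\theta|=1}\int|\partial_\theta f(z)|\phi(z-w)\,dz.
$$
*Let $W$ be any Gaussian vector, $m=EM(W)$ and $L=\log(10/m)$. Then, for $y>0$,*
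$$
m^{-1}E\bigl[M(W)1\{m\rho(W)>y\}\bigr]\le CL/y^2.
$$

**Proof.** Fix $\theta$ and write $z=(u,z')$, where $u=\theta^{\mathrm T}z$. Put $f_w(z)=f(z)\phi(z-w)$, and for $l\ge0$ define
$$
H_\theta(w,l)=\int\sup_u\min\{f_w(u,z'),f_w(u+l,z')\}\,dz'.
$$
This function is log-concave in $(w,l)$. Since $f\le1$, we have $H(w):=\sup_\theta H_\theta(w,0)\le(2\pi)^{-1/2}$. We claim that
$$
lH_\theta(w,l)\le M(w)\le \frac l{\sqrt{2\pi}}+\sqrt{2\pi}\,H_\theta(w,l). \tag{2}
$$
The first inequality follows from unimodality in $u$. For the second, fix $z'$ and choose an interval of length $l$ containing the mode, with equal values of $f_w$ at its ends. This interval contributes at most $l\sup_uf_w$. Since $\partial_u^2\log f_w\le-1$, each tail contributes at most $\sqrt{\pi/2}$ times the endpoint value. Integrating in $z'$ proves (2).

Let $m_0=m/2$ and $G=\{M\ge m_0\}$. Since $M\le1$, we have $\Pr(W\in G)\ge m_0$. By (2), $H_\theta(w^*,m_0)\ge m_0/5$ for every $w^*\in G$ and every $\theta$.

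Take $0<\kappa\le1/L$ and $0<h\le1$. If $H(w)>h$, choose $\theta$ with $H_\theta(w,0)>h$. For $w^*\in G$, log-concavity and (2) give
$$
M((1-\kappa)w+\kappa w^*)\ge\kappa m_0\,h^{1-\kappa}(m_0/5)^\kappa\ge\kappa m_0h/e=:\beta.
$$
The set $A=\{M\ge\beta\}$ is convex and contains $G$. Therefore
$$
(1-\kappa)(A\cup\{H>h\})+\kappa G\subset A.
$$
Writing $P$ for the law of $W$, we obtain
$$
P(A)\ge P(A\cup\{H>h\})^{1-\kappa}m_0^\kappa\ge P(A\cup\{H>h\})-\kappa L.
$$
Equivalently,
$$
P(H>h,\ M<\beta)\le\frac{eL\beta}{m_0h}. \tag{3}
$$
This holds for all $\beta>0$, because the right side exceeds one when $\kappa>1/L$.

Split according to $h<H\le2h$, with $h=2^{-1},2^{-2},\dots$. By (3),
$$
m^{-1}E[M1\{mH/M>y\}]\le\frac1m\sum_h\frac{2hm}y\cdot\frac{2eLm}{m_0y}=\frac{8eL}{y^2}. \tag{4}
$$

It remains to compare $\rho$ with $H/M$. We have
$$
\phi(z-w)\partial_\theta f=\partial_uf_w+\theta^{\mathrm T}(z-w)f_w,\qquad \int|\partial_uf_w|\,dz=2H_\theta(w,0).
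$$
Under the density $f_w/M$, the moment generating function of $|\theta^{\mathrm T}(z-w)|$ at $t>0$ is at most $2e^{t^2/2}/M$. Jensen's inequality then gives
$$
\rho\le2H/M+\sqrt{2\log(2/M)}.
$$
Another application of Jensen's inequality gives $m^{-1}E\{M\log(2/M)\}\le L$. The result follows from (4) and Markov's inequality. $\square$

The next proof uses the Föllmer process, as in the stochastic approach to geometric inequalities of Borell (2000), Lehec (2013) and Eldan and Mikulincer (2020). The energy bound (5) is an infinitesimal form of that approach. Lemma 2 converts it into a total variation bound.

**Lemma 3.** *Let $q=e^{-V}:\mathbb R\times\mathbb R^N\to(0,1]$ have bounded derivatives of all orders. Suppose that $0\preceq\nabla^2V\preceq\Lambda I$, where $\Lambda\ge4$. Put*
$$
m(x)=\int q(x,z)\,d\gamma(z),\qquad \Psi=-\log m,\qquad p_x=q(x,\cdot)/m(x).
$$
*Then*
$$
m(x)\|\partial_xp_x\|_1\le C\log\Lambda\,\sqrt{\log\{10/m(x)\}\,\Psi''(x)}.
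$$

**Proof.** Let $\omega$ be a Brownian motion in $\mathbb R^N$, and define
$$
v(t,x,z)=-\log Eq(x,z+\omega_{1-t}).
$$
This function is smooth and nonnegative. It is convex in $(x,z)$ by Prékopa's theorem. Its Hessian in $(x,z)$ is an average of Hessians of $V$ minus a covariance matrix, so it is at most $\Lambda I$.

Fix $x$, write $m=m(x)$, and solve
$$
d\xi_t=d\omega_t-\nabla_zv(t,x,\xi_t)\,dt,\qquad \xi_0=0.
$$
This is the Doob transform whose path law has density $q(x,\xi_1)/m$ with respect to Wiener measure. Let $\mathcal L=\partial_t+\frac12\Delta_z-\nabla_zv\cdot\nabla_z$. The heat equation for $e^{-v}$, differentiated twice, gives
$$
\mathcal Lv=-\tfrac12|\nabla_zv|^2,\qquad
\mathcal L\partial_iv=0,\qquad
\mathcal L\partial_i\partial_jv=\nabla_z\partial_iv\cdot\nabla_z\partial_jv,
$$
where $i$ and $j$ range over all coordinates of $(x,z)$.

Along the path, define the adapted process $J$ by the linear equation
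$$
\dot J_t=-\nabla_z\partial_xv-(\nabla_z^2v)J_t,\qquad J_0=0,
$$
and put $w_t=(1,J_t)$. By Itô's formula, $w_t^{\mathrm T}(\nabla^2v)w_t$ has drift $|\dot J_t|^2-2|\dot J_t|^2$. Hence
$$
w_t^{\mathrm T}(\nabla^2v)w_t+\int_0^t|\dot J_u|^2\,du
\qquad\text{and}\qquad
v+\frac12\int_0^t|\nabla_zv|^2\,du
$$
are nonnegative local martingales, and thus supermartingales. It follows that
$$
E\int_0^1|\dot J_t|^2dt\le\Psi''(x),\qquad E\int_0^1|\nabla_zv|^2dt\le2\log(1/m). \tag{5}
$$

Applying Itô's formula to $w_t\cdot\nabla v$ gives
$$
\partial_xV(x,\xi_1)-\Psi'(x)
=-\nabla_zV(x,\xi_1)\cdot J_1-\int_0^1\dot J_t\cdot d\omega_t+\int_0^1\dot J_t\cdot\nabla_zv\,dt. \tag{6}
$$
The expected absolute value of the left side is $\|\partial_xp_x\|_1$. By (5), the last two terms contribute at most $\{1+\sqrt{2\log(1/m)}\}\sqrt{\Psi''(x)}$.

For the remaining term, set
$$
\rho_t=\sup_{|\theta|=1}E\{|\theta\cdot\nabla_zV(x,\xi_1)|\mid\xi_t\}.
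$$
Since $\dot J_t$ is adapted, the Markov property and (5) imply
$$
E|\nabla_zV(x,\xi_1)\cdot J_1|\le\int_0^1E(|\dot J_t|\rho_t)\,dt
\le\Bigl\{\Psi''(x)\int_0^1E\rho_t^2\,dt\Bigr\}^{1/2}. \tag{7}
$$

Put $\chi_t=m\sqrt{1-t}\,\rho_t$ and $L=\log(10/m)$. Apply Lemma 2 with $f(z)=q(x,\sqrt{1-t}\,z)$ and $W=\omega_t/\sqrt{1-t}$. The law of $W$ weighted by $M(W)/m$ is the law of $\xi_t/\sqrt{1-t}$, so
$$
\Pr(\chi_t>y)\le CL/y^2.
$$
A nonnegative function with $\Lambda$-Lipschitz gradient satisfies $|\nabla V|^2\le2\Lambda V$. Also, $EV(x,\xi_1)^2=m^{-1}\int V^2e^{-V}d\gamma\le1/m$. Thus $E\chi_t^4\le4\Lambda^2(1-t)^2$, and
$$
E\chi_t^2\le E\min(\chi_t,\Lambda)^2+\Lambda^{-2}E\chi_t^4\le CL\log\Lambda,
\qquad E\chi_t^2\le2\Lambda(1-t).
$$
Use the first bound for $1-t\ge1/\Lambda$ and the second otherwise. This gives
$$
m^2\int_0^1E\rho_t^2\,dt=\int_0^1\frac{E\chi_t^2}{1-t}\,dt\le CL\log^2\Lambda.
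$$
Substitution in (7) and (6) completes the proof. $\square$

**Lemma 4.** *Let $\nu$ be a probability measure on $\mathbb R^k$ such that $d\nu/d\gamma$ is smooth, positive and log-concave. Let $b$ be its mean and $\delta=k-\operatorname{tr}\operatorname{Cov}(\nu)$. Then $d_{\mathrm{TV}}(\nu,\gamma)\le|b|/2+\sqrt{2\delta}+3\delta/2$.*

**Proof.** Let $T$ be the Brenier map from $\gamma$ to $\nu$, so that $0\preceq DT\preceq I$. Put $g(x)=x-T(x)+b$, which has mean zero under $\gamma$. The Gaussian Poincaré inequality gives
$$
k-\delta\le E\|DT\|_{\mathrm{HS}}^2\le E\operatorname{tr}DT,
\qquad
E|g|^2\le E\|Dg\|_{\mathrm{HS}}^2\le E\operatorname{div}g\le\delta.
$$
By change of variables, the density of $N(b,I)$ with respect to $\nu$, evaluated at $T(x)$, is $\det(DT)\exp(x\cdot g-|g|^2/2)$. Since $0\le1-\det DT\le\operatorname{div}g$,
$$
d_{\mathrm{TV}}(\nu,N(b,I))\le E\operatorname{div}g+E|x\cdot g-\operatorname{div}g|+\tfrac12E|g|^2.
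$$
Gaussian integration by parts gives
$$
E(x\cdot g-\operatorname{div}g)^2=E|g|^2+E\operatorname{tr}\{(Dg)^2\}\le2\delta.
$$
Finally, $d_{\mathrm{TV}}(N(b,I),\gamma)\le|b|/2$ by Pinsker's inequality. $\square$

**Proof of Theorem 1.** We may assume $a>\varepsilon$, since the left side is at most $2a$.

*Smoothing.* Let $\sigma=\varepsilon/\sqrt s$ and $q^\sigma(x)=Eq(\sqrt{1-\sigma^2}\,x+\sigma G)$, where $G\sim\gamma$. For smooth $q$, we use the rotation argument of Pisier (1986). Differentiating along $X\cos t+G\sin t$, with $X\sim\gamma$ independent of $G$, gives
$$
\|q^\sigma-q\|_1\le\arcsin(\sigma)\,E|\nabla q(X)\cdot G|\le C\sigma\sqrt s=C\varepsilon.
$$
The second inequality holds because $q$ has total variation at most two on every line, and only $s$ coordinates of $G$ enter. The bound extends to general $q$ by applying it to $q^{\sigma'}$ and letting $\sigma'\to0$.

The function $q^\sigma$ is positive and log-concave, has mass $a$, and has bounded derivatives of all orders. It satisfies $-\nabla^2\log q^\sigma\preceq\sigma^{-2}I$. Smoothing multiplies both $bb^{\mathrm T}$ and $\Delta$ by $1-\sigma^2$. Since $A_{\mathcal V}$ is an $L^1$ contraction, we may replace $q$ by $q^\sigma$ and use Lemma 3 with $\Lambda=s/\varepsilon^2$.

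*The marginal on $\mathcal V$.* Write points as $(x,z)\in\mathcal V\times\mathcal V^\perp$, and define $m$, $\Psi$ and $p_x$ as in Lemma 3. Let $\nu=m\gamma/a$. Since $\Delta\succeq0$, Lemma 4 gives
$$
\int|m-a|\,d\gamma\le C\varepsilon. \tag{8}
$$
Put $\mathcal D(x,x')=\{\nabla\Psi(x)-\nabla\Psi(x')\}\cdot(x-x')$, which is nonnegative by convexity. Integration by parts under $\nu$ gives
$$
E_{\nu\otimes\nu}\mathcal D=2E_\nu\{\nabla\Psi(x)\cdot(x-P_{\mathcal V}b)\}=2\operatorname{tr}(P_{\mathcal V}\Delta)\le2\varepsilon^2. \tag{9}
$$

*The conditional laws.* Let $m_*=\min\{m(x),m(x')\}$. By log-concavity, $m\ge m_*$ on the segment from $x$ to $x'$. Integrating Lemma 3 along this segment and using the Cauchy–Schwarz inequality, we find
$$
m_*\|p_x-p_{x'}\|_1\le C\log\Lambda\,\sqrt{\log(10/m_*)\,\mathcal D(x,x')}. \tag{10}
$$
For independent $x,x'\sim\gamma$,
$$
\|q-A_{\mathcal V}q\|_1\le E|m(x)-m(x')|+E\{m_*\|p_x-p_{x'}\|_1\}.
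$$
The first term is at most $C\varepsilon$ by (8). On $\{m_*<a/2\}$, the second integrand is at most $2|m(x)-a|+2|m(x')-a|$, so (8) applies again. On $\{m_*\ge a/2\}$, we have $\gamma\otimes\gamma\le4\,\nu\otimes\nu$. By (9) and (10), this region contributes at most $C\varepsilon\log\Lambda\,\sqrt{\log(20/a)}$. Since $a>\varepsilon$, the theorem follows. $\square$

**Proof of Corollary 1.** Choose a slice $B$ witnessing $\iota_j>\iota$. Then $\alpha_B\ge\max(\alpha,\iota/2)$. For any function $g$ of $\mathbf Z_{-j}$,
$$
\iota<E|q_B-E(q_B\mid\mathbf Z_{-j})|\le2E|q_B-g|.
$$
Whiten $\mathbf Z_U$, and let $\mathcal V$ be the line corresponding to $W$. Then $A_{\mathcal V}q_B=E(q_B\mid\mathbf Z_{U\setminus\{j\}})$, and
$$
|P_{\mathcal V}b|^2+\operatorname{tr}(P_{\mathcal V}\Delta)=Q_B(W)/EW^2.
$$
If this were below $c_0\iota^2\ell^{-3}$ for a small enough $c_0$, Theorem 1 would give $\|q_B-A_{\mathcal V}q_B\|_1\le\iota/2$. This contradiction proves (a).

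For (b), we have $W=Z_j$. Let $\kappa$ be the Kolmogorov distance in the statement. Truncation at $\pm r$, for $r\ge1$, gives
$$
1-E(Z_j^2\mid Y\in B)\le2r^2\kappa+Ce^{-r^2/4},\qquad
|E(Z_j\mid Y\in B)|\le2r\kappa+Ce^{-r^2/2}/\alpha_B.
$$
Therefore $Q_B(Z_j)\le18r^2\kappa+C\iota^{-2}e^{-r^2/4}$. Taking $r^2$ to be a large multiple of $\ell$ and applying (a) gives $\kappa\ge c\iota^2\ell^{-4}$. An interval is a difference of two lower half-lines, so $K_j\ge\alpha_B\kappa/2$. $\square$

**Proof of Theorem 2.** Quadrants form a VC class. The VC bound, the bounded differences inequality and a union bound give
$$
\max_j|\hat K_j-K_j|\le C\sqrt{\log(np)/n}
$$
with probability at least $1-1/n$. Since $K_j=0$ for $j\notin\mathbf D$, the conclusion follows from Corollary 1(b). $\square$

**Proof of Theorem 3.**

*Uniform moment bounds.* Set $Z_0=\hat Z_0=1$ and $\zeta=C\sqrt{\log(np)/n}$. With probability at least $1-1/n$,
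$$
\Bigl|\frac1n\sum_i\hat Z^i_j\hat Z^i_k1\{Y^i\in B\}-E[Z_jZ_k1\{Y\in B\}]\Bigr|\le\zeta \tag{11}
$$
for all $0\le j,k\le p$ and all intervals $B$, including $\mathbb R$.

To prove this, first use the true scores. Bracket the lower half-lines by $O(n)$ open or closed half-lines, with probability gaps at most $1/n$. Apply Bernstein's inequality to the positive and negative parts of $Z_jZ_k$ on each of them. The bracketing error is at most $C/\sqrt n$.

Next, the Euclidean distance between the columns $(\hat Z_j^i)_i$ and $(Z_j^i)_i$ is the distance of a sorted Gaussian sample from its mean. This is a 1-Lipschitz function of the sample, with expectation at most $C\sqrt{\log n}$. Gaussian concentration bounds it by $C\sqrt{\log(np)}$ for all $j$. The Cauchy–Schwarz inequality now gives (11).

*Accuracy of the utilities.* Work on the event (11). The sample size condition makes $\zeta$ a small multiple of $\alpha^2\tau/R^2$. Hence the algorithm uses every slice with $\alpha_B\ge\alpha$, and every slice it uses has $\alpha_B\ge\alpha/3$. On those slices, the empirical and population values of $Q_B(c^{\mathrm T}\mathbf Z)$ differ by at most $CR^2\zeta/\alpha^2\le\tau/100$, uniformly over $\|c\|_1\le R$.

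If $|S|\le d$, then $c^{k|S}$ is feasible for the problem defining $\hat c$. Optimality of $\hat c$ and orthogonality of $W_{k|S}$ to $\mathbf Z_S$ give
$$
E\{(\hat c-c^{k|S})^{\mathrm T}\mathbf Z\}^2\le2R^2\zeta,
$$
with $\hat c$ held fixed in the expectation. By (1), replacing $\hat c$ with $c^{k|S}$ changes $Q_B^{1/2}$ by at most $\sqrt\tau/10$. We conclude that
$$
Q_B(W_{k|S})\ge2\tau\text{ for some }B\text{ with }\alpha_B\ge\alpha
\ \Longrightarrow\ \hat Q(k\mid S)\ge\tau, \tag{12}
$$
$$
\hat Q(k\mid S)\ge\tau
\ \Longrightarrow\ Q_B(W_{k|S})\ge\tau/2\text{ for some }B\text{ with }\alpha_B\ge\alpha/3. \tag{13}
$$

*Number of steps.* Suppose that $d$ forward steps occur, and regard the selected indices as fixed. Their successive standardized population residuals $W_1,\dots,W_d$ are independent standard normal variables. The unstandardized residuals have variance at most one. By (13), each $t$ therefore has a slice $B$ with $\alpha_B\ge\alpha/3$ and
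$$
1-E(W_t^2\mid Y\in B)\ge\tau/4
\qquad\text{or}\qquad
\{E(W_t\mid Y\in B)\}^2\ge\tau/8.
$$
Hence there are $\psi_t\in\{\pm W_t,\ \pm(W_t^2-1)/\sqrt2\}$ and a lower half-line $H_t$ such that
$$
E[\psi_t1\{Y\in H_t\}]\ge\alpha\tau/34.
$$
Reorder the indices so that $H_1\supset\dots\supset H_d$. The $\psi_t$ are independent, with mean zero and variance one. Doob's maximal inequality gives
$$
\frac{d\alpha\tau}{34}\le E\sum_{t=1}^d\psi_t1\{Y\in H_t\}\le E\max_{k\le d}\Bigl|\sum_{t\le k}\psi_t\Bigr|\le2\sqrt d.
$$
This contradicts the definition of $d$. Thus $|\hat{\mathbf S}|<d$.

*Sure screening.* Suppose that $j\in\mathbf D_\iota\setminus\hat{\mathbf S}$. Put $U=\hat{\mathbf S}\cup\mathbf D$ and $W=W_{j|U\setminus\{j\}}=c^{\mathrm T}\mathbf Z$. Since $W$ is orthogonal to $\mathbf Z_{\hat{\mathbf S}}$,
$$
W=\sum_{k\in\mathbf D\setminus\hat{\mathbf S}}c_kW_{k|\hat{\mathbf S}}.
$$
Corollary 1(a) and (1) give a slice with $\alpha_B\ge\alpha$ and
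$$
c_0\iota^2\ell^{-3}\le Q_B(W)/EW^2\le R_0^2\max_{k\notin\hat{\mathbf S}}Q_B(W_{k|\hat{\mathbf S}}).
$$
The maximum is at least $2\tau$. By (12), the algorithm could not have stopped.

*Selection.* Suppose that $\mathbf D=\mathbf D_\iota$, so that $\mathbf D\subset\hat{\mathbf S}$. For $j\in\hat{\mathbf S}$, let $W=W_{j|\hat{\mathbf S}\setminus\{j\}}$. If $j\in\mathbf D$, then $EW^2\ge R_0^{-2}$, so Corollary 1(a) and (12) show that $j$ is retained. If $j\notin\mathbf D$, then $W$ is independent of $(\mathbf Z_{\mathbf D},Y)$. Every $Q_B(W)$ is then zero, and (13) shows that $j$ is removed. $\square$

**Proof of Lemma 1.** A linear combination $W=c^{\mathrm T}\mathbf Z$ satisfies $\lambda\|c\|_2^2\le EW^2$, and every residual has variance in $[\lambda,1]$. Part (1) follows from the Cauchy–Schwarz inequality.

For part (2), let $U=S\cup\{k\}$. The matrix $(\Sigma_{UU})^{-1}$ is a Schur complement of $\Sigma^{-1}$, so it inherits diagonal dominance. The vector $c^{k|S}$ is its $k$th row divided by the diagonal entry. Thus $\|c^{k|S}\|_1\le2$, which gives both bounds. The explicit inverses in the two examples are diagonally dominant. $\square$

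**Proof of Theorem 4.** We use a smoothed version of the random polytope of Nazarov (2003), with faces tilted at random by one hidden variable.

*Construction.* Let $M=n^9$, define $r$ by $1-\Phi(r)=1/M$, and put $k=\lceil r^4\rceil$. Then $r^2\sim18\log n$, and $k+1\le s$ for large $n$. Draw independently
$$
a_1,\dots,a_M\sim N(0,I_k/k),\qquad
\sigma_1,\dots,\sigma_M\sim\operatorname{Unif}\{\pm1\},\qquad
J\sim\operatorname{Unif}\{k+1,\dots,p\}.
$$
Write $z=(X_1,\dots,X_k)$, $x=X_J$ and $u_h=r(a_h^{\mathrm T}z-r)$. Let $g$ vanish on $(-\infty,0]$ and have derivative $\min(u,1)$ for $u>0$. For $0<\eta\le1$, let $Y\in\{0,1\}$ satisfy
$$
\Pr(Y=0\mid\mathbf X)=q(z,x)=\frac12\exp\Bigl\{-\sum_{h=1}^Mg(u_h+\eta\sigma_hx)\Bigr\}.
$$
Since $g$ is convex, every realization satisfies (A1) and (A2).

*Importance of $J$.* Consider the event that one $u_h$ lies in $[2,3]$ and all others are below $-1$. With probability bounded below, $0\le|z|-\sqrt k\le1$. Given such a $z$, the $u_h$ are independent, and the normal tail bounds give
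$$
\Pr(u_h\in[2,3]\mid z)\ge c/M,\qquad \Pr(u_h\ge-1\mid z)\le C/M.
$$
The event therefore has probability at least $2c_1$, for an absolute constant $c_1>0$. With probability at least $c_1$ over $(a_h)$, its probability over $z$ is at least $c_1$.

On this event, $q=\frac12\exp(\frac12-u_h-\eta\sigma_hx)$ for $|x|\le1$. For these $(a_h)$, we thus have $\Pr(Y=0)\ge c_2$ and $\iota_J\ge c_2\eta$, with $c_2$ absolute. Choose $\eta=2\iota/c_2$. Then $J\in\mathbf D_\iota$ with prior probability at least $c_1$.

*Averaging over the signs.* With probability $1-o(1)$, all observations have $|x^i|\le r$, and all distinct pairs have $|z^i+z^{i'}|^2\le3k$. The sign $\sigma_h$ can then affect observation $i$ only if $a_h^{\mathrm T}z^i>r-1$. The probability that some sign affects two observations is at most
$$
Mn^2\exp\{-2(r-1)^2/3\}+o(1)=o(1).
$$
Consequently, the joint law of $(a_h)$, $J$ and the data is within $o(1)$ in total variation of a law $\bar P$ under which the responses are conditionally independent, with $\Pr(Y=0\mid\mathbf X)=\bar q:=E_\sigma q$.

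*Divergence.* Let $P_0$ and $q_0$ correspond to $\eta=0$. Put $t=\eta x$ and $N_t=\#\{h:u_h>-|t|\}$. Since $0\le g'\le1$ and $0\le g''\le1$,
$$
e^{-t^2/2}\le\tfrac12\bigl\{e^{g(u)-g(u+t)}+e^{g(u)-g(u-t)}\bigr\}\le e^{t^2/2}.
$$
The middle expression equals one when $u\le-|t|$. Therefore $|\log(\bar q/q_0)|\le t^2N_t/2$. As $\bar q$ and $q_0$ are at most $1/2$, the Kullback–Leibler divergence between the two Bernoulli laws is at most $\log^2(\bar q/q_0)$.

Given $(z,x)$, the variable $N_t$ is binomial. The normal hazard rate is at most $2r$ on $(-\infty,r]$, and $r^2\le\sqrt k$. It follows that
$$
E(N_t\mid z,x)\le2\exp\{2(|z|-\sqrt k)_++2|t|\}.
$$
Gaussian concentration now gives $E(x^4N_t^2)\le C$. Hence $\mathrm{KL}(\bar P\,\|\,P_0)\le Cn\eta^4$.

Under $P_0$, the index $J$ is independent of the data, so $P_0(J\in\hat{\mathbf S})\le2d/p$. The data processing inequality gives
$$
\bar P(J\in\hat{\mathbf S})\le\frac{Cn\eta^4+\log2}{\log\{p/(2d)\}}.
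$$
If the constant in the theorem is small enough, the prior average of $\Pr(J\in\hat{\mathbf S})$ is below $c_1/2$. Some realization with $J\in\mathbf D_\iota$ therefore has $\Pr(J\in\hat{\mathbf S})\le1/2$. $\square$
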